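# Attacking Adversarial Bandits Without Knowing the Regret Rate

Claude

*Autonomous unpublished manuscript*

## Abstract

Ma and Zhou (2023) showed that any adversarial bandit player with regret $O(T^\alpha)$ can be driven to a target arm with attack cost and number of non-target selections $O(T^{(1+\alpha)/2})$, provided that the attacker knows $\alpha$. We ask what the attacker loses by not knowing it. If the horizon $T$ is known, the smallest possible worst-case overhead is a factor $\Theta(T^{(\sqrt5-2)/4})$. An optimal attack escalates through levels whose exponents shrink by the square of the golden ratio. If the horizon is also unknown, the optimal overhead is $\Theta(T^{1/12})$, and reacting to the victim no longer helps. For a known horizon we also determine the entire Pareto frontier of cost exponents. In particular, no single attack succeeds at sublinear cost against all players with sublinear regret. The lower bounds come from players that use randomly timed probes to test whether their losses react to them.

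## 1 Introduction

Bandit algorithms choose products, advertisements and search results using feedback that outsiders can tamper with. A seller who hands out coupons or posts fake reviews changes the losses that the algorithm observes, and may thereby capture almost all of its recommendations. Such attacks were first analyzed for stochastic bandits (Jun et al., 2018; Liu & Shroff, 2019). Ma and Zhou (2023) showed that adversarial bandits are also vulnerable: a player with regret $R$ can be controlled at a price of order $\sqrt{RT}$.

Their general attack uses one fact about the victim, namely its regret rate. An upper bound on the rate is enough, but the price then depends on that bound and not on the true rate. An outsider has no obvious way to learn the rate in advance. On the other hand, the attacker watches the victim for $T$ rounds, so it could start gently and push harder only when the victim resists. We have not found earlier work asking whether this can replace knowledge of the rate.

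We show that it can do so only in part, and we determine how far. Our contributions are as follows. (1) We give an attack that knows only the horizon and pays $O(T^{(\sqrt5-2)/4}\sqrt{RT})$ for all regret levels $R$ simultaneously. (2) We prove that this overhead is optimal up to an absolute constant among all adaptive, randomized attacks. For attacks that do not know the horizon, and for attacks that do not react to the victim, the optimal overhead is $\Theta(T^{1/12})$. (3) We characterize all functions $\beta$ for which one attack pays $T^{\beta(\alpha)+o(1)}$ against every rate $\alpha$.

## 2 Preliminaries

There are $K\ge2$ arms and $T$ rounds. The loss functions $\mathcal L_1,\dots,\mathcal L_T$ take values in $[0,1]$ and are fixed before play begins. In round $t$ the player selects $a_t$ and observes $\ell_t=\mathcal L_t(a_t)$. The player may randomize and may know $T$. Asymptotic notation treats $K$ as fixed.

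**Definition 2.1** (Regret Guarantee). A *$(T,R)$-player* is an algorithm such that, for every fixed sequence $\mathcal L_{1:T}$ and every arm $a$,

$$\mathbf E\Big[\sum_{t=1}^T\big(\mathcal L_t(a_t)-\mathcal L_t(a)\big)\Big]\le R. \tag{1}$$

With $R=O(T^\alpha)$ and $\alpha\in[\frac12,1)$, this is the assumption of Ma and Zhou. It makes no promise about losses that react to the player.

We use one published result. Exp3 with learning rates $\sqrt{\ln K/(tK)}$ is a $(T,2\sqrt{TK\ln K})$-player for every $T$ (Bubeck & Cesa-Bianchi, 2012, Theorem 3.1). We write

$$B_T=4\sqrt{TK\ln K},\qquad \varphi=\tfrac{1+\sqrt5}{2},$$

and consider only horizons with $B_T\le T$. Note that $\varphi^2=\varphi+1$ and $\varphi^{-3}=\sqrt5-2$.

### 2.1 Motivation of Attacks With an Unknown Rate

If the target's loss stays bounded away from 1, the attacker can simply report loss 1 on all other arms. This is the easy scenario of Ma and Zhou, and it requires no tuning. In general the attacker must also discount the target, and the right discount depends on the victim.

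**Example 1.** Let the target have loss 1 in every round. Suppose that the attacker reports $1-g$ on the target and 1 elsewhere. A successful attack then costs about $gT$. Ignoring the target altogether gives the player regret $gT$, so a guarantee with $R\ge gT$ forces nothing. The choice $g=T^{-1/4}$ suits $R=\sqrt T$, but carries no guarantee for $R=T^{3/4}$. The choice $g=T^{-1/8}$ suits $R=T^{3/4}$, but overpays by a factor $T^{1/8}$ for $R=\sqrt T$.

## 3 The Attack Problem Formulation

(Attacker Knowledge). The attacker knows the arm set and its target $a^\dagger$. It knows neither the player's algorithm nor $R$. It may know $T$, so an *attack* consists of one rule for each horizon. The attack is *horizon-free* if the same rule is used for all horizons.

(Attacker Ability). After seeing $a_t$ and $\ell_t$, the attacker replaces the player's observation by some $\tilde\ell_t\in[0,1]$. This value may depend on the history and on private randomness. The attack is a *template attack* if $\tilde\ell_t=\tilde{\mathcal L}_t(a_t)$, where $\tilde{\mathcal L}_{1:T}$ is determined by $T$, the clean losses and the attacker's randomness.

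(Attacker Goal). The attacker wants both its cost and its number of misses to be small:

$$C_T=\sum_{t=1}^T|\tilde\ell_t-\ell_t|,\qquad D_T=\sum_{t=1}^T\mathbb 1[a_t\ne a^\dagger].$$

**Definition 3.1** (Price and Overhead). The *price* $W_T(R)$ of an attack is the supremum of $\mathbf E[C_T+D_T]$ over all clean loss sequences and all $(T,R)$-players. Its *overhead* is

$$\kappa_T=\sup_{B_T\le R\le T}\frac{W_T(R)}{\sqrt{RT}}.$$

The function $W_T$ is nondecreasing. Every algorithm is a $(T,T)$-player, so $T\le W_T(R)=W_T(T)\le2T$ for $R\ge T$. Hence $\kappa_T\ge1$, and $W_T(R)\le\kappa_T\sqrt{RT}$ for all $R\ge B_T$.

> **Question.** How small can $\kappa_T$ be? More generally, which prices can one attack achieve against all regret rates at once?

## 4 Attack With Escalating Templates

All of our attacks have the form introduced by Ma and Zhou. Given a *gap* $g_t\in[0,1]$, the attacker reports

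$$\tilde\ell_t=\begin{cases}\min\{\ell_t,\,1-g_t\}&\text{if }a_t=a^\dagger,\\ 1&\text{otherwise.}\end{cases} \tag{2}$$

What remains is to choose the gaps. The following facts also underlie their analysis.

**Observation 1.** Attack (2) always satisfies $C_T\le D_T+\sum_tg_t$. If the gaps are fixed in advance, the player faces a fixed loss sequence on which $a^\dagger$ beats every other arm by at least $g_t$ in round $t$. In that case every $(T,R)$-player satisfies

$$\mathbf E\Big[\sum_tg_t\mathbb 1[a_t\ne a^\dagger]\Big]\le R.$$

For a known $R\le T$, the constant gap $\sqrt{R/T}$ therefore has price at most $3\sqrt{RT}$. This is the benchmark in Definition 3.1. Proofs of the results below are in the appendix.

### 4.1 Two Simple Attacks

The first option is to tune the attack of Ma and Zhou to a compromise rate.

**Theorem 4.1.** *The horizon-free template attack with $g_t=t^{-1/6}$ has $\kappa_T\le4T^{1/12}$.*

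The second option is to raise the gap after every miss. This works if the victim has a stronger guarantee than Definition 2.1.

**Theorem 4.2.** *Suppose that the player satisfies (1) even when $\mathcal L_t$ may depend on $a_1,\dots,a_{t-1}$. Then the gaps $g_t=(D_{t-1}+1)/T$ give $\mathbf E[C_T+D_T]\le3\sqrt{2RT}+1$.*

**Remark 4.3.** Exp3 has this stronger guarantee, so ignorance of the rate is harmless against it. The difficult victims are those that may abandon their guarantee once they notice that the losses react to them. Against such victims the attacker must limit how visibly it reacts.

### 4.2 General No-Regret Victims

Fix numbers $1/T\le\delta_0\le\delta_1\le\dots\le\delta_{m+1}\le1$ with $\delta_{m+1}\ge1/4$, and let $n_j=\lceil\delta_jT\rceil$. The *escalating attack* has levels $0,\dots,m$ and starts at level 0.

- At level $j$ it applies (2) with gap $\delta_j$.
- If $j<m$, it makes a check at the end of each round whose index is a multiple of $n_{j+1}$. It moves to level $j+1$ if at least $n_{j+1}$ misses have occurred during level $j$.

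**Theorem 4.4.** *For every $R$, the escalating attack satisfies*

$$W_T(R)\le\delta_0T+3\sum_{j=0}^m\min\Big\{4\delta_{j+1}T,\ \frac{R}{\delta_j\prod_{i=1}^j\delta_i}\Big\}. \tag{3}$$

**Remark 4.5.** A fixed gap $\delta_j$ would allow $R/\delta_j$ misses. The additional factor $\prod_{i=1}^j\delta_i^{-1}$ counts the possible escalation times. The attacker checks infrequently in order to keep this count small.

**Theorem 4.6.** *Let $\delta_j=(B_T/T)^{\varphi^{-2(j+1)}}$, and let $m\ge0$ be the least index with $\delta_{m+1}\ge1/4$. Then the escalating attack has*

$$\kappa_T\le25\,(T/B_T)^{(\sqrt5-2)/2}=O\big(T^{(\sqrt5-2)/4}\big).$$

**Remark 4.7.** Write $\delta_j=T^{-d_j}$. Requiring all levels in (3) to have the same worst-case overhead gives the recurrence $d_{j+1}=3d_j-d_{j-1}$. Its decaying solution has ratio $\varphi^{-2}$, which is how the golden ratio enters.

## 5 Attack Cost Lower Bound

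The counting factor in (3) comes from a union bound. We now show that a victim can really exploit it.

The victim runs Exp3 and keeps a running total of the discounts it sees. An alarm rings when the total crosses a threshold. At a secret random time, the victim begins a short burst of random play. On a fixed loss sequence the alarm time is independent of the burst, so the two rarely coincide. An economical attacker, however, keeps the discount low until it meets resistance and then raises it quickly. This makes the alarm ring during the burst.

After such a coincidence, the victim is in a situation that has small probability on every fixed sequence. Further deviations then add little to its expected regret, and it can repeat the test with a larger allowance. The following lemma makes this precise. Put $\lambda_j=4^{j+4}$.

**Lemma 5.1.** *Fix an attack, an integer $m\ge1$, and horizons $T_1\le\dots\le T_m$. Unless the attack is horizon-free, assume that these horizons are equal. Let $u_j,v_j\ge1$ and define*

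$$p_j=\frac{\lambda_jv_j}{T_j},\qquad P_j=\prod_{i=1}^jp_i,\qquad Q_j=\sum_{i=1}^j\lambda_iu_iP_i,$$

*with $P_0=1$ and $Q_0=0$. Suppose that, for $j=1,\dots,m$,*

$$p_j\le1,\qquad W_{T_j}(B_{T_j}+Q_{j-1})\le u_j,\qquad W_{T_j}(B_{T_j}+Q_j)\le v_j. \tag{4}$$

*Then*

$$W_{T_m}(B_{T_m}+Q_m+T_mP_m)\ge T_m/8. \tag{5}$$

*For a template attack, (4) also implies $P_m\ge1/2$.*

**Remark 5.2.** The proof uses only that the target's clean loss is always 1. The other losses are arbitrary, and the attacker may know all of them. The victims' numerical parameters depend on the attack, but their decision rules do not refer to the target.

Our main lower bound matches Theorem 4.6, including its dependence on $K$.

**Theorem 5.3.** *Every attack satisfies $\kappa_T\ge2^{-14}(T/B_T)^{(\sqrt5-2)/2}$. Hence the optimal overhead with a known horizon is $\Theta(T^{(\sqrt5-2)/4})$.*

The escalating attack both reacts to the victim and uses the horizon. Each is necessary to improve on Theorem 4.1.

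**Theorem 5.4.** *There is a constant $\epsilon>0$, depending only on $K$, such that:*

1. *every template attack has $\kappa_T>\epsilon T^{1/12}$ for all sufficiently large $T$;*
2. *every horizon-free attack has $\kappa_T>\epsilon T^{1/12}$ for infinitely many $T$.*

**Remark 5.5.** A horizon-free attacker with smaller overhead would have to react on every time scale, and the victim can carry its evidence from one scale to the next. Each test roughly doubles $\log(1/P_j)$, while $\log T_j$ only needs to grow by a factor $5/3$. The evidence eventually wins because $2>5/3$.

The overhead summarizes an attack by its worst regret level. We next describe all possible trade-offs. Call $\beta:[\frac12,1)\to[0,1]$ *attainable* if a single attack, which may know $T$, satisfies $W_T(MT^\alpha)\le T^{\beta(\alpha)+o(1)}$ for every $\alpha$ and every $M>0$.

**Theorem 5.6.** *A function $\beta$ is attainable if and only if there are $d_0,d_1,\ldots\in[0,1]$ with $d_{j+1}\le d_j/2$ such that, for all $\alpha$,*

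$$\beta(\alpha)\ge\min\Big\{1,\ \inf_{j\ge0}\max\{1-d_j,\ \alpha+e_j\}\Big\},\qquad\text{where } e_j=d_j+\sum_{i=1}^jd_i. \tag{6}$$

**Corollary 5.7.**

1. *Every attainable $\beta$ satisfies $\beta(\alpha)\ge(1+\alpha)/2$, with equality for at most one $\alpha$.*
2. *Every attainable $\beta$ equals 1 for all $\alpha$ sufficiently close to 1.*
3. *For every attack there is a sequence $R_T=o(T)$ for which $W_T(R_T)$ is not $o(T)$.*

The first part confirms that the benchmark $\sqrt{RT}$ has the right exponent. For the second, note that the constant gap $1/\ln T$ has price $o(T)$ for every fixed $\alpha<1$. What is impossible is a polynomial saving for every such $\alpha$. By the third part, even sublinearity is lost once arbitrary sublinear regret bounds are allowed.

## 6 Examples

The numbers in this section are computed from the theorems above.

### 6.1 Staying Optimal Against Square-Root Regret

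Suppose that the attacker insists on $\beta(1/2)=3/4$. By the proof of Corollary 5.7, this forces $d_0=1/4$. Since $e_j\ge2d_j$ for $j\ge1$, (6) gives

$$\beta(\alpha)\ge\min\{\alpha+\tfrac14,\ \tfrac{2+\alpha}{3}\}.$$

This bound can be met at any one chosen $\alpha$. A single level suffices for $\alpha\le5/8$. For larger $\alpha$, add a level with $d_1=(1-\alpha)/3$. For the two victims of Example 1, one attack thus achieves the exponents $3/4$ and $11/12$. An attacker who knew the rate would achieve $7/8$ against the second victim.

### 6.2 Minimizing the Overhead

The table lists the price exponents guaranteed by each attack.

| $\alpha$ | 0.5 | 0.6 | 0.7 | 0.8 | 0.9 | Largest excess over all $\alpha$ |
|---|---|---|---|---|---|---|
| Rate known | 0.750 | 0.800 | 0.850 | 0.900 | 0.950 | 0 |
| Only horizon known (Theorem 4.6) | 0.809 | 0.809 | 0.891 | 0.946 | 1 | $(\sqrt5-2)/4\approx0.059$ |
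| Neither known (Theorem 4.1) | 0.833 | 0.833 | 0.867 | 0.967 | 1 | $1/12\approx0.083$ |

## 7 Related Works

Poisoning attacks on stochastic bandits go back to Jun et al. (2018) and Liu and Shroff (2019). The latter give an attack that does not need to know the victim's algorithm. Rangi et al. (2021) study defenses based on verified rewards. In repeated games, Deng et al. (2019) study how to play against no-regret learners, and Zhang et al. (2023) steer such learners with payments, assuming that the mediator knows a regret bound. Lin and Chen (2024) show that a principal who knows the bound $R$ loses $O(\sqrt{R/T})$ per round relative to the Stackelberg value. They also prove that this square-root dependence is tight in their setting.

Adaptation to an unknown parameter has been studied from the learner's side. Examples are the Pareto regret frontier of Lattimore (2015) and the polynomial cost of unknown smoothness found by Hadiji (2019). The union bound over escalation histories in Theorem 4.4 is a version, for expectations, of the computation-paths method of Ben-Eliezer et al. (2020) and the description-length argument of Dwork et al. (2015). Lemma 5.1 supplies a converse to that bound in the present problem.

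The closest work is Ma and Zhou (2023). The model, the attack form (2), Observation 1 and the known-rate upper bound are theirs, and Theorem 4.1 is a tuning of their attack. Their lower bound $\Omega(T^\alpha)$ concerns one rate at a time. Our lower bounds constrain how the same attack can perform at different rates.

## 8 Conclusion

Ignorance of the victim's regret rate costs the attacker a factor $\Theta(T^{(\sqrt5-2)/4})$ when the horizon is known, and $\Theta(T^{1/12})$ when it is not. For a known horizon, escalating templates attain every possible profile of cost exponents. These costs arise because a guarantee on fixed loss sequences leaves the player free to test for a reactive environment, and they vanish against players whose guarantee covers such environments. We have not determined the full Pareto frontier for horizon-free attacks.

## A Appendix

### A.1 Detailed Proofs

#### Proof of Theorem 4.1

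All gaps are at least $T^{-1/6}$, so Observation 1 gives

$$\mathbf E[D_T]\le\min\{T,RT^{1/6}\}\le T^{1/12}\sqrt{RT}.$$

For $R\ge B_T\ge\sqrt T$ we also have $\sum_tg_t\le\frac65T^{5/6}\le\frac65T^{1/12}\sqrt{RT}$. The claim follows from $C_T+D_T\le2D_T+\sum_tg_t$. ∎

#### Proof of Theorem 4.2

The gap $g_t$ depends only on earlier actions, so (1) applies to the perturbed losses. The $i$-th miss occurs at gap $i/T$. Comparing with $a^\dagger$ gives $\mathbf E[D_T^2]/(2T)\le R$, and hence $\mathbf E[D_T]\le\sqrt{2RT}$. Finally, $\sum_tg_t\le D_T+1$, so $C_T+D_T\le3D_T+1$. ∎

#### Proof of Theorem 4.4

If the final level is $J\ge1$, then $D_T\ge n_J\ge\delta_JT$. Thus $\sum_tg_t\le\delta_0T+D_T$ in all cases, and

$$C_T+D_T\le\delta_0T+3D_T.$$

Let $D^{(j)}$ be the number of misses during level $j$. We bound it in two ways.

For $j<m$, the next check occurs within $n_{j+1}$ rounds of the $n_{j+1}$-th miss of the level. Hence $D^{(j)}\le2n_{j+1}\le4\delta_{j+1}T$. For $j=m$ we have $D^{(m)}\le T\le4\delta_{m+1}T$.

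For the second bound, let $H_j$ be the set of tuples $h=(t_1<\dots<t_j)$ in $\{1,\dots,T\}$ such that $n_i$ divides $t_i$. Then $|H_j|\le\prod_{i=1}^j\delta_i^{-1}$. For $h\in H_j$, put $t_0=0$ and $t_{j+1}=T$. Consider the template that uses gap $\delta_i$ on rounds $t_i<t\le t_{i+1}$, and let $X_h$ count the player's misses after round $t_j$ against it. These gaps are fixed in advance, so Observation 1 gives $\mathbf E[X_h]\le R/\delta_j$.

Run the player with the same random seed against the escalating attack and against all these templates. Suppose that the escalating attack reaches level $j$ with escalation times $h$. By induction over the rounds, its run agrees with the run on template $h$ until level $j$ ends. Therefore $D^{(j)}\le\sum_{h\in H_j}X_h$ for every seed. Taking expectations gives $\mathbf E[D^{(j)}]\le|H_j|R/\delta_j$, and (3) follows. ∎

#### Proof of Theorem 4.6

Put $r=B_T/T$, $q=\varphi^{-2}$ and $\kappa=r^{-1/(2\varphi^3)}=\delta_0^{-1/(2\varphi)}$. The gaps are nondecreasing, and $\delta_0\ge r\ge1/T$. We claim that

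$$\delta_j\prod_{i=1}^j\delta_i=\delta_{j+1}/\kappa^2\qquad(j\ge0).$$

For $j=0$ this follows from $q+1/\varphi=1$. Passing from $j-1$ to $j$ multiplies the left side by $\delta_j^2/\delta_{j-1}$ and the right side by $\delta_{j+1}/\delta_j$. These factors agree because $3q=1+q^2$.

Let $R\ge B_T$ and $s=\kappa\sqrt{R/T}$. Since $2q=1-\varphi^{-3}$, we have $\delta_0=\kappa\sqrt r\le s$. Thus (3) gives

$$W_T(R)/T\le s+3\sum_{j=1}^{m+1}\min\{4\delta_j,\ s^2/\delta_j\}.$$

For $1\le j\le m$ we have $\delta_j<1/4$, so $\delta_{j+1}/\delta_j=\delta_j^{-1/\varphi}>2$. By summing geometric series, the terms with $\delta_j\le s/2$ total at most $4s$, and so do the remaining terms. Hence $W_T(R)\le25sT=25\kappa\sqrt{RT}$. ∎

#### Proof of Lemma 5.1

We construct the victims, bound their regret on fixed sequences, and then run them against the attack.

**(1) The victims.** Set

$$h_j=\lfloor T_j/2^{j+2}\rfloor,\qquad w_j=\lceil2^{j+4}v_j\rceil,\qquad b_j=2^{j+2}u_j.$$

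The assumptions $p_j\le1$ and $v_j\ge1$ imply $T_j\ge\lambda_j$. Hence $h_j\ge T_j/2^{j+3}$ and $w_j\le2^{j+5}v_j$, and

$$w_j/h_j\le p_j\le1,\qquad b_j+1\le\lambda_ju_j.$$

Starting at round 1, lay out consecutive epochs $E_1,\dots,E_m$ of lengths $2h_1,\dots,2h_m$. Epoch $E_j$ ends by round $\sum_{i\le j}T_i/2^{i+1}\le T_j/2$.

Independently for each $j$, draw $U_j$ uniformly from the first $h_j$ rounds of $E_j$. The $j$-th *window* is $I_j=\{U_j,\dots,U_j+w_j-1\}\subseteq E_j$. Every fixed round lies in $I_j$ with probability at most $p_j$.

In round $t$ the victim obtains a recommendation $A_t$ from the Exp3 algorithm of Section 2. It also draws a fresh fair bit $Z_t$ and a fresh uniform arm $Y_t$. Write $o_t$ for the loss that it observes. The $j$-th *alarm time* is

$$\tau_j=\min\Big\{t\in E_j:\sum_{s\in E_j,\ s\le t}Z_s(1-o_s)\ge b_j\Big\},$$

with $\min\emptyset=\infty$. Let $S_j$ be the event that $\tau_i\in I_i$ for all $i\le j$. The event $S_0$ always holds.

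For $0\le k\le m$, victim $\mathsf V_k$ acts as follows.

> **Algorithm 1** (Victim $\mathsf V_k$, round $t$).
>
> 1. Call the round *probing* if, for some $j\le k$, the event $S_{j-1}$ holds, $t\in I_j$ and $t\le\tau_j$.
> 2. If the round is probing and $Z_t=0$, select $Y_t$. Otherwise select $A_t$.
> 3. Give Exp3 the value $Z_to_t$ as the loss of $A_t$.

Whether a round is probing is determined before $A_t$, $Z_t$ and $Y_t$ are drawn. One further victim, $\mathsf V^+$, follows $\mathsf V_m$, except that on $S_m$ it selects $Y_t$ in every round $t>T_m/2$.

**(2) Regret on a fixed sequence.** Fix any loss sequence $\mathcal L$. The victim $\mathsf V_k$ selects $A_t$ whenever $Z_t=1$, so $Z_to_t=Z_t\mathcal L_t(A_t)$. Consequently the whole process $(A_t,Z_t)_t$, which determines all alarm times, is independent of $U_1,\dots,U_m$. Conditioning on this process gives

$$\Pr(S_m)\le P_m. \tag{7}$$

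Given the bits, Exp3 runs on the fixed sequence $Z_t\mathcal L_t$. Also, $Z_t$ is independent of $A_t$. For every arm $a$ and every horizon $T$, it follows that

$$\mathbf E\sum_{t\le T}\big(\mathcal L_t(A_t)-\mathcal L_t(a)\big)=2\,\mathbf E\sum_{t\le T}Z_t\big(\mathcal L_t(A_t)-\mathcal L_t(a)\big)\le B_T.$$

Selecting $Y_t$ instead of $A_t$ adds at most $1-\mathcal L_t(A_t)$ to the loss. Given the whole process $(A_t,Z_t)_t$, the event $S_{j-1}\cap\{t\in I_j\}$ has probability at most $P_j$. The expected additional loss in epoch $j$ is therefore at most

$$P_j\,\mathbf E\sum_{t\in E_j}\mathbb 1[t\le\tau_j]\,(1-Z_t)\big(1-\mathcal L_t(A_t)\big).$$

The fair bit $Z_t$ is independent of the pair $(A_t,\mathbb 1[t\le\tau_j])$. We may thus replace $1-Z_t$ by $Z_t$ without changing the expectation. The resulting sum is at most $b_j+1\le\lambda_ju_j$, by the definition of $\tau_j$. Its terms are nonnegative, so the bound also holds if play stops inside the epoch.

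Hence $\mathsf V_k$ is a $(T,B_T+Q_k)$-player for every $T$. By (7), $\mathsf V^+$ is a $(T_m,B_{T_m}+Q_m+T_mP_m)$-player.

**(3) Behavior under attack.** Take any clean sequence with $\mathcal L_t(a^\dagger)=1$ for all $t$. Each round satisfies $1-\tilde\ell_t\le|\tilde\ell_t-\ell_t|+\mathbb 1[a_t\ne a^\dagger]$, so

$$\sum_{t\le T}(1-\tilde\ell_t)\le C_T+D_T. \tag{8}$$

The attacker uses the same rule at all horizons $T_j$. Run all victims against this rule, sharing all random variables, including those of the attacker. For $k\ge j$, the runs of $\mathsf V_k$ and $\mathsf V_j$ agree through epoch $j$, so $S_j$ is the same event in these runs. The event $S_{j-1}\setminus S_j$ can occur in two ways.

*The alarm is early: $\tau_j<U_j$.* The runs of $\mathsf V_j$ and $\mathsf V_{j-1}$ agree before round $U_j$. By (8), the run of $\mathsf V_{j-1}$ then has $C_{T_j}+D_{T_j}\ge b_j$. By step (2), condition (4) and Markov's inequality, this has probability at most $u_j/b_j=2^{-j-2}$.

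*The alarm is late: $\tau_j\ge U_j+w_j$.* Then all $w_j$ rounds of $I_j$ are probing for $\mathsf V_j$. Given the past, a probing round is a miss with probability at least $\frac12\cdot\frac{K-1}{K}\ge\frac14$. By step (2) and condition (4), the expected number of probing rounds of $\mathsf V_j$ is at most $4v_j$. This case therefore has probability at most $4v_j/w_j\le2^{-j-2}$.

Summing over $j$ gives $\Pr(S_m)\ge1/2$ under attack. On $S_m$, victim $\mathsf V^+$ plays uniformly for at least $T_m/2$ rounds. It thus has $\mathbf E[D_{T_m}]\ge T_m/8$, which proves (5).

Finally, a template attack presents a fixed loss sequence once we condition on its randomness. In that case (7) also holds under attack, so $P_m\ge1/2$. ∎

#### Proof of Theorem 5.3

Write $\kappa=\kappa_T$ and $B=B_T$, and suppose that $\kappa<2^{-14}(T/B)^{1/(2\varphi^3)}$. We construct parameters that contradict Lemma 5.1, with all horizons equal to $T$.

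Start with $c_0=\kappa\sqrt{B/T}$, $p_0=\lambda_0c_0$ and $z_0=\kappa^2\ge1$. As long as $z_{j-1}>2^{-8}$, define

$$c_j=2\lambda_j^2z_{j-1}c_{j-1},\qquad p_j=\lambda_jc_j,\qquad z_j=z_{j-1}p_j.$$

Take $u_j=c_{j-1}T$ and $v_j=c_jT$, so that $z_j=\kappa^2P_j$. We have $c_j\ge2c_{j-1}$ and $c_0T\ge1$, so $u_j,v_j\ge1$.

*The construction stops, and every $p_j$ with $j\ge1$ is at most $1/2$.* Note that $p_j=2^{4j+19}z_{j-1}p_{j-1}$. Let $\psi_j=z_j^\varphi p_j$. The identity $\varphi^2=\varphi+1$ gives

$$\psi_j=z_{j-1}^\varphi\,p_j^{\varphi^2}=\big(2^{4j+19}\psi_{j-1}\big)^{\varphi^2}.$$

Since $2\varphi+1=\varphi^3>4$, our assumption implies

$$\psi_0=2^8\kappa^{\varphi^3}\sqrt{B/T}\le2^{-48}.$$

By induction, $\psi_j\le2^{-48-8j}$. Indeed, the bound for $j-1$ gives $2^{4j+19}\psi_{j-1}\le2^{-21-4j}$, and $\varphi^2>5/2$. Using $z_{j-1}>2^{-8}$ and $0<\varphi-1<1$, we obtain

$$p_j=2^{4j+19}\psi_{j-1}\,z_{j-1}^{1-\varphi}\le2^{-21-4j}\cdot2^8\le\tfrac12.$$

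So $z_j$ at least halves at each step, and there is a first $m\ge1$ with $z_m\le2^{-8}$.

*Condition (4) holds.* We show that $\kappa^2(B+Q_j)/T\le c_j^2$ for $0\le j\le m$. For $j=0$ this is an equality. At step $j$ the left side increases by

$$\kappa^2\lambda_jc_{j-1}P_j=\lambda_j^2z_{j-1}c_{j-1}c_j=c_j^2/2,$$

and $c_{j-1}^2\le c_j^2/2$. This proves the claim. Hence $W_T(B+Q_j)\le c_jT$ for $0\le j\le m$, which gives (4).

Finally, $c_m\le1/\lambda_m\le2^{-10}$, so

$$W_T(B+Q_m+TP_m)\le T\sqrt{c_m^2+z_m}\le T\sqrt{2^{-20}+2^{-8}}<T/8.$$

This contradicts (5). ∎

#### Proof of Theorem 5.4

Write $B_T=b\sqrt T$, where $b=4\sqrt{K\ln K}>1$. Set $\eta=2^{-37}$ and $\epsilon=\eta/\sqrt{2b}$.

We first treat a horizon-free attack. Suppose that $\kappa_T\le\epsilon T^{1/12}$ for all $T\ge T_1$. Equivalently,

$$W_T(R)^2\le\epsilon^2T^{7/6}R\qquad(T\ge T_1,\ R\ge B_T). \tag{9}$$

Let $T_{j+1}=\lceil T_j^{5/3}\rceil$. By enlarging $T_1$, we may assume that $T_j^{1/6}\ge\lambda_j^3$ for all $j$. Define recursively

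$$u_j=\eta T_j^{5/6},\qquad v_j=\eta\lambda_j^2T_j\max\{T_j^{-1/6},\,P_{j-1}\}.$$

Then $1\le u_j\le v_j/\lambda_j^2$. Let $m$ be the first index with $P_{m-1}\le T_m^{-1/6}$.

For $1\le j<m$ we have $P_j=\eta\lambda_j^3P_{j-1}^2=2^{6j-13}P_{j-1}^2$. Solving this recurrence gives

$$P_j=2^{1-6j-2^j},\qquad p_j=2^{-6-2^{j-1}}\le1. \tag{10}$$

Since $\log T_j=O((5/3)^j)$, the index $m$ is finite. Moreover, $p_m=\eta\lambda_m^3T_m^{-1/6}\le1$, and so $P_m\le T_m^{-1/6}$.

We now check the rest of (4). For $2\le j\le m$, (10) gives

$$Q_{j-1}\le T_{j-1}^{5/6}\sum_{i<j}\eta\lambda_iP_i\le T_{j-1}^{5/6}\le\sqrt{T_j}\le B_{T_j}.$$

Also $Q_0=0$. By (9), for $1\le j\le m$,

$$W_{T_j}(B_{T_j}+Q_{j-1})^2\le2\epsilon^2T_j^{7/6}B_{T_j}=u_j^2.$$

Replacing $Q_{j-1}$ by $Q_j$ increases the right side of (9) by

$$\epsilon^2T_j^{7/6}\lambda_ju_jP_j=\epsilon^2\big(\eta\lambda_j^2T_jP_{j-1}\big)v_j\le\epsilon^2v_j^2.$$

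As $u_j^2+\epsilon^2v_j^2\le v_j^2$, condition (4) holds. One more application of (9), together with $v_m\le T_m/\lambda_m$, gives

$$W_{T_m}(B_{T_m}+Q_m+T_mP_m)^2\le v_m^2+\epsilon^2T_m^{13/6}P_m\le(\lambda_m^{-2}+\epsilon^2)T_m^2<T_m^2/64.$$

This contradicts (5) and proves part 2.

For part 1, suppose that a template attack has $\kappa_T\le\epsilon T^{1/12}$ at some horizon $T\ge\lambda_1^{18}$. Use only the first stage of the construction, with $T_1=T$. The same calculation verifies (4) for $j=1$. But $P_1=2^{-7}<1/2$, contrary to the last assertion of Lemma 5.1. ∎

#### Proof of Theorem 5.6

*Sufficiency.* Use the escalating attack with $\delta_j=T^{-d_j}$ and $m=\lceil\log_2\log_2T\rceil$. Then $\delta_0\ge1/T$, and $d_{m+1}\le2^{-m-1}$ gives $\delta_{m+1}\ge1/2$. The sequence $e_j$ is nonincreasing, because $e_{j+1}-e_j=2d_{j+1}-d_j\le0$.

Fix $k$ and take $T$ large enough that $m\ge k$. In (3), use the first entry of the minimum for $j<k$ and the second for $j\ge k$. This gives

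$$W_T(MT^\alpha)=O(\log\log T)\,\big(T^{1-d_k}+MT^{\alpha+e_k}\big).$$

Since $k$ is arbitrary and $W_T\le2T$, every $\beta$ satisfying (6) is attainable.

*Necessity.* Fix an attack attaining $\beta$. For $x\in(0,\frac12]$, let

$$y(x)=\sup_{0<x'\le x}\big(1-\beta(1-x')\big)\in[0,1].$$

The function $y$ is nondecreasing. By monotonicity of $W_T$, for every $M$,

$$W_T(MT^{1-x})\le T^{1-y(x)+o(1)}. \tag{11}$$

We proceed in three steps.

**(1) A constraint on $y$.** For $k\ge1$, call $\frac12\ge x_0\ge\dots\ge x_k>0$ a *chain* if $y(x_k)>0$ and

$$x_j<y(x_{j-1})+\sum_{i=1}^jy(x_i)\qquad(1\le j\le k). \tag{12}$$

We claim that every chain satisfies

$$x_k\ge\sum_{i=1}^ky(x_i). \tag{13}$$

Suppose not. For a small fixed $\zeta>0$, take $v_j=T^{1-y(x_j)+\zeta}$ for $0\le j\le k$, take $u_j=v_{j-1}$, and set all horizons equal to $T$. If $\zeta<y(x_k)$, then each $p_j$ tends to 0.

For sufficiently small $\zeta$, (12) gives $\lambda_ju_jP_j=O(T^{1-x_j})$. Thus $B_T+Q_j=O(T^{1-x_j})$ for $0\le j\le k$, and (11) verifies (4) for large $T$. The failure of (13) gives $TP_k=O(T^{1-x_k})$, again for small $\zeta$.

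By (5), there is a constant $M$ with $W_T(MT^{1-x_k})\ge T/8$ for all large $T$. This contradicts (11), since $y(x_k)>0$.

**(2) Extracting the levels.** Starting from $X_0=\{x:y(x)>0\}$, define

$$d_j=\sup_{x\in X_j}y(x),\qquad e_j=d_j+\sum_{i=1}^jd_i,\qquad X_{j+1}=\{x\in X_j:x<y(x)+e_j\},$$

where $\sup\emptyset=0$. The sets are nested, so $d_j$ is nonincreasing.

We show that $\bigcap_jX_j$ is empty. Suppose that it contains $x$. Fix an integer $k>x/y(x)$, put $x_k=x$, and choose $x_{k-1},\dots,x_0$ in this order.

Once $x_i\in X_i$ has been chosen, with $i\ge1$, its slack $\sigma_i=y(x_i)+e_{i-1}-x_i$ is positive. Choose $x_j\in X_j$ such that

$$y(x_j)>d_j-\frac{\min_{j<i\le k}\sigma_i}{k+1}.$$

We may assume $x_j\ge x_{j+1}$, because $x_{j+1}\in X_j$ and $y$ is nondecreasing. The expression for $e_{i-1}$ has $i$ terms, all with index less than $i$. Hence, for $1\le i\le k$,

$$y(x_{i-1})+\sum_{l=1}^iy(x_l)\ge y(x_i)+e_{i-1}-\frac{i\,\sigma_i}{k+1}>x_i.$$

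We have built a chain with $\sum_{i=1}^ky(x_i)\ge ky(x)>x_k$, which contradicts (13).

Every $x$ with $y(x)>0$ therefore lies in some $X_j\setminus X_{j+1}$. For this $j$ we have $y(x)\le\min\{d_j,x-e_j\}$. Setting $x=1-\alpha$ gives (6).

**(3) The halving condition.** Keep index 0. After keeping index $i$, keep the first $j>i$ with $e_j<e_i$, if there is one. Since $e_j-e_i\ge2d_j-d_i$, this index has $d_j<d_i/2$.

If $l$ is discarded and $i$ is the last kept index before it, then $d_l\le d_i$ and $e_l\ge e_i$. So index $l$ does not affect the infimum in (6). Deleting the discarded terms can only decrease the values $e_j$ of the kept indices, and therefore preserves (6). If the resulting sequence is finite, append zeros. ∎

#### Proof of Corollary 5.7

Take a sequence as in (6), and write $F_j=\max\{1-d_j,\alpha+e_j\}$.

1. We have $F_0\ge(1+\alpha)/2$, with equality only if $\alpha=1-2d_0$. If $d_1=0$, then $F_j\ge1$ for all $j\ge1$. If $d_1>0$, averaging the two entries gives $F_j\ge(1+\alpha+d_1)/2$ for all $j\ge1$.

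2. An index with $d_j=0$ has $F_j\ge1$. If $d_1>0$, then all $e_j\ge d_1$, so $\beta(\alpha)=1$ for $\alpha\ge1-d_1$. If $d_1=0<d_0$, the same holds for $\alpha\ge1-d_0$. If $d_0=0$, it holds for every $\alpha$.

3. Suppose that $W_T(R_T)=o(T)$ whenever $R_T=o(T)$. Then $u_1=1+W_T(B_T)$ is $o(T)$, and hence so is $v_1=1+W_T(B_T+\lambda_1u_1)$. For large $T$ we have $p_1\le1$ and $Q_1\le\lambda_1u_1$, so (4) holds with $m=1$. By (5),
$$W_T(B_T+\lambda_1u_1+\lambda_1v_1)\ge T/8.$$
The argument of $W_T$ is $o(T)$, a contradiction. ∎
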